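\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathptmx}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\CVaR}{\operatorname{CVaR}}

\begin{document}

\title{Sharp Rates and Global Complexity of the Inertial Boosted DC
Algorithm for Multi-period Value-at-Risk Constrained Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the projected inertial boosted difference-of-convex algorithm
(iBDCA) proposed by Nguyen for multi-period portfolio selection under
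finite-scenario Value-at-Risk (VaR) constraints. Convergence of its
iterates was known under a no-ties condition, with an unspecified local
linear rate. We show that this condition can fail at every critical point
for an open set of data, and we remove it. For arbitrary scenarios, convex
trading costs and tie-breaking, the iterates converge to a critical point
with linear factor \(q=\nu/(\nu+2\lambda_2)\), where \(\nu\) is the
proximal parameter and \(\lambda_2\) is the diversification weight. On
this class the factor is optimal for every choice of the algorithm's
parameters. We also prove a global result: over \(T\) periods, a run that
meets \(N\) tail configurations has at most
\(N(1+\lceil\log_{1/q}(\sqrt{2T}/\varepsilon)\rceil)\) residuals larger
than \(\varepsilon\), and its length obeys an explicit bound. Instances
with four assets, seven scenarios per period and \(N=2^T\) attain the
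order \(N\log(1/\varepsilon)\) for almost all parameters, and attain the
leading constant for an open set of parameters. For polyhedral costs and
\(\lambda_2=0\), the method terminates finitely.
\end{abstract}

\section{Introduction}

Value-at-Risk (VaR) limits are widely used in portfolio management, and
they make the selection problem nonsmooth and nonconvex. When returns take
finitely many values, VaR is a difference of two multiples of Conditional
Value-at-Risk (CVaR) \cite{WHP}. The problem can then be treated by the
difference-of-convex algorithm (DCA) \cite{PL} or by its boosted version
(BDCA) \cite{AFV,AV}. Thormann et al.\ \cite{TVZ} applied BDCA to a
single-period piecewise linear model and obtained a linear rate from the
Kurdyka--\L{}ojasiewicz (KL) property. Nguyen \cite{Nguyen} introduced a
multi-period model with transaction costs and a quadratic diversification
term, together with a projected inertial BDCA (iBDCA). The main theorem of
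that paper \cite[Theorem~4.2]{Nguyen} states that the iterates have finite
length and converge \(R\)-linearly to a critical point, provided that an
accumulation point satisfies a no-ties condition. This condition makes the
subtracted component locally smooth. The resulting rate involves an
unknown KL constant.

Several related methods have been analyzed without such smoothness. For a
polyhedral subtracted component, DCA with no proximal term and a fixed
subgradient selection is finite \cite{PL}. That argument does not apply to
iBDCA, whose subproblems range over a continuum. Liu, Pong and Takeda
\cite{LPT} proved whole-sequence convergence of the proximal DCA with
extrapolation from the KL property of a primal--dual potential. Dong and
Tao \cite{DT} and Tao and Li \cite{TL} obtained linear convergence for
finite-max components under error bound and isocost conditions. Alcantara
and Lee \cite[Theorem~4.4]{AL} used the identification of active pieces
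for iteration maps that are single-valued at the limit. The linear rates
in these works are local and depend on regularity constants of the
instance. Global worst-case bounds for DCA and BDCA on general classes are
sublinear, unless a condition of Polyak--\L{}ojasiewicz type is added
\cite{AKT,AKZ,GT}.

We give an analysis of the unmodified iBDCA that needs no regularity
assumption and is both explicit and global (Theorem~\ref{thm:main}). The
linear factor is \(q=\nu/(\nu+2\lambda_2)\), whatever the returns, the
costs and the penalty parameter; it equals \(1/3\) in the experiments of
\cite{Nguyen}. The length of the trajectory and the number of iterations
needed for a given residual depend on the scenarios only through the
number \(N\) of tail configurations that the run meets. The costs may be
any convex function. The proof rests on one observation: at the \(i\)-th
visit to a configuration the residual is at most \(\sqrt{2T}\,q^{i-1}\),
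unless that visit is the last one.

We then show that these estimates are sharp. The factor \(q\) is attained
for every choice of the inertial and line-search parameters
(Proposition~\ref{prop:sharp}). Within the original model of
\cite{Nguyen}, with only four assets, the method can need of order
\(2^T\log(1/\varepsilon)\) iterations (Theorem~\ref{thm:lower}). For the
parameters used in \cite{Nguyen}, our upper and lower bounds differ by a
factor below \(1.13\) as \(\varepsilon\to0\). The hard instance uses the
valley of Nesterov's nonsmooth Chebyshev--Rosenbrock function \cite{GO}
and the tent-map expansion of the parabola, as in \cite{Yar}.

Section~\ref{sec2} collects the tools, and Section~\ref{sec3} describes
the model and its ties. Section~\ref{sec4} contains the convergence
analysis. The worst-case instances are built in Section~\ref{sec5}, and
Section~\ref{sec6} gives closing comments.

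\section{Preliminaries}
\label{sec2}

We write \(\|\cdot\|\) for the Euclidean norm, \((a)_+=\max\{a,0\}\), and
\(\delta_C\) and \(\Pi_C\) for the indicator function of, and the
projection onto, a closed convex set \(C\). Given finite convex functions
\(G\) and \(H\), a point \(\bar x\in C\) is \emph{critical} for
\(\min_C(G-H)\) if
\(\partial H(\bar x)\cap\partial(G+\delta_C)(\bar x)\neq\varnothing\).

We use the following standard facts \cite{RW}. The subdifferential of a
proper closed convex function has a closed graph, and that of a polyhedral
convex function takes finitely many values. If
\(H(x)=\max_{s\in\mathcal B}\langle s,x\rangle\) for a polytope
\(\mathcal B\), then
\begin{equation}\label{eq:face}
\partial H(x)=\{s\in\mathcal B:\langle s,x\rangle=H(x)\}.
\end{equation}
We also use Hoffman's bound \cite{Hoffman}: for a consistent finite system
of linear equations and inequalities, the distance from any point to the
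solution set is at most a constant times the sum of the violations.

Let a loss \(L\) take the values \(L_1,\ldots,L_S\) with probabilities
\(p_j>0\). For \(\beta\in(0,1)\), we have
\(\VaR_\beta(L)=\inf\{u:\mathbb P(L\leq u)\geq\beta\}\). The
linear-programming dual of the formula of Rockafellar and Uryasev
\cite{RU} reads
\begin{equation}\label{eq:cvar}
\CVaR_\beta(L)=\max\Bigl\{\sum_j\pi_jL_j:\ \sum_j\pi_j=1,\
0\leq\pi_j\leq\frac{p_j}{1-\beta}\Bigr\}.
\end{equation}
The next identity goes back to \cite{WHP}. We quote it in the form of
\cite[Lemma~2.1]{Nguyen}.

\begin{lemma}\label{lem:var}
Let \(\alpha\in(0,1)\), and let \(\alpha'\) be the largest sum
\(\sum_{j\in J}p_j\), \(J\subseteq\{1,\ldots,S\}\), that is smaller than
\(\alpha\). For \(0<\gamma<\alpha-\alpha'\),
\[
\VaR_\alpha(L)=A_\gamma\CVaR_{\alpha-\gamma}(L)-B_\gamma\CVaR_\alpha(L),
\qquad B_\gamma:=\frac{1-\alpha}{\gamma},\quad A_\gamma:=B_\gamma+1 .
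\]
\end{lemma}

\section{Multi-Period Portfolio Problem and Its DC Structure}
\label{sec3}

We first recall the penalized model of \cite{Nguyen}, allowing more
general costs. We then examine the ties between scenario losses.

\subsection{Penalized Portfolio Model}

Let \(X\) be the unit simplex of \(\R^n\) and \(\X:=X^T\). A plan is
written \(x=(x_1,\ldots,x_T)\in\X\), with superscripts on \(x\) reserved
for iterations. The diameter of \(\X\) is at most
\[
D:=\sqrt{2T}.
\]
In period \(t\), a portfolio \(z\) has the random loss \(L^t(z)\), which
equals \(L_j^t(z)=-\langle\xi_j^t,z\rangle\) with probability
\(p_j^t>0\), \(j=1,\ldots,S_t\). Penalizing the constraints
\(\VaR_\alpha(L^t(x_t))\leq\tau\) with a weight \(\rho>0\) gives
\begin{equation}\label{DCP}
\min_{x\in\X}\ \Phi(x):=f_0(x)+\lambda_2\|x\|^2
+\rho\sum_{t=1}^T\bigl(\VaR_\alpha(L^t(x_t))-\tau\bigr)_+ .
\end{equation}
Here \(f_0:\R^{nT}\to\R\) is any convex function, so variance terms and
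nonlinear market impact are allowed. We assume \(\lambda_2>0\) unless
stated otherwise. The model of \cite{Nguyen}, which we call the
\emph{standard model}, is the polyhedral case
\[
f_0(x)=\sum_{t=1}^T\mathbb E\,L^t(x_t)
+\lambda_1\sum_{t=1}^T\sum_{i=1}^n c_i|x_{t,i}-x_{t-1,i}|,
\]
where \(\lambda_1>0\), \(c_i\geq0\), and \(x_0:=w_{\rm prev}\in X\) is the
initial holding.

Fix \(\gamma\) for which Lemma~\ref{lem:var} applies in all periods, and
put \(\psi_{\beta,t}(z):=\CVaR_\beta(L^t(z))\). Then \(\Phi=G-H\), where
\begin{align*}
G(x)&:=f_0(x)+\lambda_2\|x\|^2+\rho\sum_{t=1}^T
\max\{A_\gamma\psi_{\alpha-\gamma,t}(x_t)-\tau,\
B_\gamma\psi_{\alpha,t}(x_t)\},\\
H(x)&:=\rho B_\gamma\sum_{t=1}^T\psi_{\alpha,t}(x_t).
\end{align*}
The function \(G-\lambda_2\|\cdot\|^2\) is convex, and it is polyhedral
when \(f_0\) is. By \eqref{eq:cvar}, \(H\) is the support function of a
polytope \(\mathcal B\).

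\subsection{Tail Configurations and Ties}

We call the set \(\partial H(x)\) the \emph{tail configuration} at \(x\).

\begin{lemma}\label{lem:count}
There are at most \(\prod_{t=1}^TS_t^{2(n-1)}\) tail configurations on
\(\X\).
\end{lemma}

\begin{proof}
A feasible \(\pi\) is optimal in \eqref{eq:cvar} exactly when no mass can
be moved from a smaller loss to a strictly larger one. Hence
\(\partial\psi_{\alpha,t}(z)\) is determined by the signs of the
\(S_t(S_t-1)/2\) differences \(L_i^t(z)-L_j^t(z)\).

Let \(Z(m,d)\) be the largest number of sign vectors of \(m\) affine
functions on \(\R^d\). A new function splits a sign class only if its zero
hyperplane meets the class, and then into at most three parts. Thus
\(Z(m,d)\leq Z(m-1,d)+2Z(m-1,d-1)\). Since \(Z(0,d)=Z(m,0)=1\), induction
gives \(Z(m,d)\leq(2m+1)^d\). Take \(d=n-1\), note that
\(S_t(S_t-1)+1\leq S_t^2\), and multiply over \(t\).
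\end{proof}

The no-ties condition at \(\bar x\) \cite[Assumption~1]{Nguyen} requires a
unique maximizer in \eqref{eq:cvar} for \(\beta=\alpha\) and each
\(L=L^t(\bar x_t)\). At a fixed portfolio, this holds for almost all
scenarios. Critical points move with the scenarios, however, and there the
condition can fail robustly.

\begin{example}\label{ex:ties}
Take the standard model with \(T=1\), \(n=4\), \(c_i=0\),
\(\lambda_2=\rho=2\), \(\alpha=3/4\), \(\tau=1/8\), and two equiprobable
scenarios. Both VaR and CVaR equal \(\max\{L_1,L_2\}\), so \(\Phi\) is
strictly convex. If \(L_1(z)=z_1\) and \(L_2(z)=z_2\), its minimizer is
\((1,1,3,3)/8\), and the two constraints \(L_j\leq\tau\) are active with
multipliers \(1/2\). The minimizer and the multipliers solve a nonsingular
linear system. For all nearby scenario vectors, the solution of that
system still has positive weights and positive multipliers with sum below
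\(\rho\). The minimizer therefore still has the tie \(L_1=L_2=\tau\).

At a critical point without a tie, \(H\) would be locally affine, so that
point would minimize the convex function \(\Phi\). Hence, for an open set
of scenario vectors, \emph{no} critical point satisfies the no-ties
condition.
\end{example}

\section{Projected Inertial BDCA and Its Global Analysis}
\label{sec4}

After stating the method, we derive three one-step estimates. We apply
them to the iterations that share a tail configuration, and the main
theorem follows.

\subsection{Projected Inertial BDCA}

Algorithm~\ref{alg} is \cite[Algorithm~1]{Nguyen}, with the subproblem
written in proximal form.

\begin{algorithm}[H]
\caption{iBDCA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} \(x^{-1}=x^0\in\X\), \(\theta\in[0,1)\),
\(\nu>0\), \(\sigma\in(0,\lambda_2+\nu)\), \(\eta\in(0,1)\),
\(\bar\lambda>1\).
\For{\(k=0,1,2,\ldots\)}
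\State \(w^k\gets\Pi_\X(x^k+\theta(x^k-x^{k-1}))\). If
\(\Phi(w^k)>\Phi(x^k)\), then \(w^k\gets x^k\).
\State Choose any \(s^k\in\partial H(w^k)\).
\State \(y^k\gets\operatorname*{arg\,min}_{x\in\X}
\{G(x)-\langle s^k,x\rangle+\frac\nu2\|x-w^k\|^2\}\) and
\(d^k\gets y^k-w^k\).
\State If \(d^k=0\), \textbf{return} \(w^k\).
\State \(\lambda\gets\max\{\lambda'\in[1,\bar\lambda]:
w^k+\lambda'd^k\in\X\}\).
\While{\(\lambda>1\) and \(\Phi(w^k+\lambda d^k)>
\min\{\Phi(y^k),\,\Phi(w^k)-\sigma\lambda^2\|d^k\|^2\}\)}
\State \(\lambda\gets\max\{1,\eta\lambda\}\).
\EndWhile
\State \(x^{k+1}\gets w^k+\lambda d^k\).
\EndFor
\end{algorithmic}
\end{algorithm}

The optimality condition of the subproblem is
\begin{equation}\label{eq:opt}
s^k-\nu d^k\in\partial(G+\delta_\X)(y^k).
\end{equation}
Thus the \emph{residual} \(\|d^k\|\) measures criticality, and a returned
point is critical. In \cite{Nguyen} the method may also stop when
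\(\|d^k\|\leq\varepsilon_{\rm tol}\max\{1,\|w^k\|\}\). That test only
truncates the run, and it is met as soon as
\(\|d^k\|\leq\varepsilon_{\rm tol}\).

\subsection{Convergence Analysis}

Throughout, we write
\[
F_k:=\Phi(w^k),\qquad q:=\frac{\nu}{\nu+2\lambda_2}.
\]
Part (i) of the next lemma is \cite[Lemma~4.2(ii)]{Nguyen}. Part (ii)
applies the known contraction of a strongly convex proximal step
\cite{Rock,THG} to a majorant of \(\Phi\). It is essential that the
comparison point \(z\) need not be critical or close to \(w^k\).

\begin{lemma}\label{lem:step}
Let \(z\in\X\) satisfy \(s^k\in\partial H(z)\). Then
\begin{enumerate}
\item[\rm(i)] \(\Phi(y^k)\leq F_k-(\lambda_2+\nu)\|d^k\|^2\), also when
\(\lambda_2=0\);
\item[\rm(ii)] \(\Phi(y^k)-\Phi(z)\leq q^2\bigl(F_k-\Phi(z)\bigr)\);
\item[\rm(iii)] \(\Phi(y^k)-\Phi(z)\leq(\lambda_2+\nu)\,q^2\|w^k-z\|^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
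Drop the index \(k\) and set \(M:=G-\langle s,\cdot\rangle\). By
\eqref{eq:face}, \(M\geq\Phi\), with equality at \(w\) and at \(z\). It
therefore suffices to prove the three estimates with \(M\) in place of
\(\Phi\). Strong convexity and \eqref{eq:opt} give
\begin{equation}\label{eq:sc}
M(y)-M(x)\leq\nu\langle d,x-y\rangle-\lambda_2\|x-y\|^2,\qquad x\in\X.
\end{equation}
Taking \(x=w\) proves (i). Taking \(x=z\), maximizing the right-hand side
over \(z-y\), and using (i) for \(M\), we get
\[
M(y)-M(z)\leq\frac{\nu^2\|d\|^2}{4\lambda_2}
\leq\frac{\nu^2}{4\lambda_2(\lambda_2+\nu)}\bigl(M(w)-M(y)\bigr).
\]
Since \(4\lambda_2(\lambda_2+\nu)+\nu^2=(\nu+2\lambda_2)^2\), this
rearranges to (ii). Finally, put \(v:=z-w\), so that \(z-y=v-d\). By
\eqref{eq:sc} and maximization over \(d\),
\[
M(y)-M(z)\leq(\nu+2\lambda_2)\langle d,v\rangle
-(\lambda_2+\nu)\|d\|^2-\lambda_2\|v\|^2
\leq\frac{\nu^2\|v\|^2}{4(\lambda_2+\nu)}.
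\]
As \(\nu/(2(\lambda_2+\nu))\leq q\), this proves (iii).
\end{proof}

By the safeguard, the line search and part (i), every nonterminal
iteration satisfies
\begin{equation}\label{eq:chain}
F_{k+1}\leq\Phi(x^{k+1})\leq\Phi(y^k)\leq F_k-(\lambda_2+\nu)\|d^k\|^2.
\end{equation}
The key step is to take a \emph{later iterate} as the comparison point.

\begin{proposition}\label{prop:visits}
Let \(i\geq1\), and let \(k_1<\cdots<k_{i+1}\) be iterations such that
\(s^{k_j}\in\partial H(w^{k_{i+1}})\) for \(j=1,\ldots,i\). Then
\[
\|d^{k_i}\|\leq Dq^{\,i-1}.
\]
\end{proposition}

\begin{proof}
The case \(i=1\) holds because \(w^{k_1},y^{k_1}\in\X\). Let \(i\geq2\),
\(z:=w^{k_{i+1}}\) and \(\Delta_j:=F_{k_j}-\Phi(z)\). By
\eqref{eq:chain}, \(\Delta_{j+1}\leq\Phi(y^{k_j})-\Phi(z)\), whatever
happens between the iterations \(k_j\) and \(k_{j+1}\).
Lemma~\ref{lem:step}(iii) gives \(\Delta_2\leq(\lambda_2+\nu)q^2D^2\), and
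Lemma~\ref{lem:step}(ii) gives \(\Delta_{j+1}\leq q^2\Delta_j\). Since
\(\Phi(z)\leq\Phi(y^{k_i})\), we conclude that
\[
(\lambda_2+\nu)\|d^{k_i}\|^2\leq F_{k_i}-\Phi(y^{k_i})\leq\Delta_i
\leq(\lambda_2+\nu)D^2q^{2(i-1)}.\qedhere
\]
\end{proof}

For a given run, let \(N\) be the smaller of the number of distinct sets
\(\partial H(w^k)\) and the number of distinct vectors \(s^k\). By
Lemma~\ref{lem:count},
\[
N\leq\prod_{t=1}^TS_t^{2(n-1)}.
\]
We can now prove the main result.

\begin{theorem}\label{thm:main}
Every run of Algorithm~\ref{alg} on Problem~\eqref{DCP}, with arbitrary
subgradients \(s^k\in\partial H(w^k)\), has the following properties.
\begin{enumerate}
\item[\rm(i)] For \(0<\varepsilon\leq D\),
\[
\#\{k:\|d^k\|>\varepsilon\}\leq
N\left(1+\left\lceil\frac{\log(D/\varepsilon)}{\log(1/q)}\right\rceil\right).
\]
\item[\rm(ii)] The length of the trajectory satisfies
\[
\sum_k\|x^{k+1}-x^k\|\leq
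\frac{\bar\lambda}{1-\theta}\Bigl(2+\frac{\nu}{2\lambda_2}\Bigr)ND .
\]
The run either returns a critical point or converges to a critical point
\(\bar x\).
\item[\rm(iii)] If the run is infinite, there is \(K\) such that, for all
\(k\geq K\),
\begin{gather*}
0\leq\Phi(w^{k+1})-\Phi(\bar x)\leq q^2\bigl(\Phi(w^k)-\Phi(\bar x)\bigr),\\
\|x^k-\bar x\|\leq\bigl(\bar\lambda+\sqrt{1+\nu/\lambda_2}\,\bigr)Dq^{\,k-K}.
\end{gather*}
\item[\rm(iv)] If the run is infinite and \(f_0\) is polyhedral, as in the
standard model, then \(\|w^{k+1}-\bar x\|\leq q\|w^k-\bar x\|\) for all
large \(k\).
\end{enumerate}
\end{theorem}

\begin{proof}
Split the iterations into \(N\) classes, according to the value of
\(\partial H(w^k)\) or to that of \(s^k\). In either case,
\(s^k\in\partial H(w^l)\) whenever \(k\) and \(l\) lie in the same class.
By Proposition~\ref{prop:visits}, the \(i\)-th member of a class has
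residual at most \(Dq^{i-1}\), unless it is the last member. Exactly
\(\lceil\log(D/\varepsilon)/\log(1/q)\rceil\) indices \(i\geq1\) satisfy
\(Dq^{i-1}>\varepsilon\). This proves (i).

\medskip
The last member of a class, if there is one, has residual at most \(D\).
Hence
\[
\sum_k\|d^k\|\leq ND\Bigl(1+\frac1{1-q}\Bigr)
=ND\Bigl(2+\frac\nu{2\lambda_2}\Bigr).
\]
The projection is nonexpansive, so
\(\|w^k-x^k\|\leq\theta\|x^k-x^{k-1}\|\), and therefore
\[
\|x^{k+1}-x^k\|\leq\theta\|x^k-x^{k-1}\|+\bar\lambda\|d^k\|.
\]
Summing over an initial range of indices and using \(x^{-1}=x^0\) gives
the length bound. If the run is infinite, then \(x^k\), \(w^k\) and
\(y^k\) converge to a common point \(\bar x\). The vectors \(s^k\) lie in
the compact set \(\mathcal B\). By \eqref{eq:opt} and the closedness of
the graphs, each of their cluster points \(\bar s\) satisfies
\begin{equation}\label{eq:cluster}
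\bar s\in\partial H(\bar x)\cap\partial(G+\delta_\X)(\bar x).
\end{equation}
So \(\bar x\) is critical, which proves (ii).

\medskip
Put \(F_*:=\Phi(\bar x)\), so that \(F_k\downarrow F_*\). There are
finitely many tail configurations. We may thus choose \(K_0\) such that
each set \(\partial H(w^k)\) with \(k\geq K_0\) occurs infinitely often in
the run. Such a set is contained in \(\partial H(\bar x)\), by the
closedness of the graph. Being compact, it also contains a cluster point
\(\bar s\) of \(\{s^l\}\). By \eqref{eq:face}, \eqref{eq:cluster} and
strong convexity,
\begin{equation}\label{eq:growth}
F_k-F_*=G(w^k)-G(\bar x)-\langle\bar s,w^k-\bar x\rangle
\geq\lambda_2\|w^k-\bar x\|^2,\qquad k\geq K_0.
\end{equation}
For \(k\geq K_0\) we have \(s^k\in\partial H(\bar x)\), so
Lemma~\ref{lem:step} applies with \(z=\bar x\). Part (ii) of the lemma and
\eqref{eq:chain} give \(F_{k+1}-F_*\leq q^2(F_k-F_*)\). Using part (iii)
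of the lemma at \(k=K_0\), we obtain
\[
F_k-F_*\leq(\lambda_2+\nu)D^2q^{2(k-K_0)},\qquad k>K_0.
\]
For these \(k\), \eqref{eq:chain} yields \(\|d^k\|\leq Dq^{k-K_0}\), and
\eqref{eq:growth} yields
\(\|w^k-\bar x\|\leq\sqrt{1+\nu/\lambda_2}\,Dq^{k-K_0}\). Since
\(\|x^{k+1}-\bar x\|\leq\|w^k-\bar x\|+\bar\lambda\|d^k\|\), assertion
(iii) holds with \(K=K_0+2\).

\medskip
Suppose now that \(f_0\) is polyhedral. Then so is
\(P:=G+\delta_\X-\lambda_2\|\cdot-\bar x\|^2\), and \eqref{eq:opt} reads
\[
g^k:=s^k-\nu d^k-2\lambda_2(y^k-\bar x)\in\partial P(y^k).
\]
Let \(k\geq K_0\) be so large that the set \(\partial P(y^k)\) occurs
infinitely often in the run. As before, it is contained in
\(\partial P(\bar x)\). It also contains a cluster point \(\bar s\) of
\(\{s^l\}\), because \(g^l-s^l\to0\). Each \(g\in\partial P(y^k)\) is a
subgradient at both \(y^k\) and \(\bar x\), so
\(P(y^k)-P(\bar x)=\langle g,y^k-\bar x\rangle\). With
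\(r:=\|y^k-\bar x\|\), it follows that
\[
\Phi(y^k)-F_*\leq\lambda_2r^2+\langle g-s,y^k-\bar x\rangle,
\qquad g\in\partial P(y^k),\ s\in\partial H(\bar x).
\]
Apply this with \((g,s)=(\bar s,\bar s)\) and with \((g,s)=(g^k,s^k)\).
Writing \(r_0:=\|w^k-\bar x\|\), we get
\[
\Phi(y^k)-F_*\leq\min\{\lambda_2r^2,\ \nu r_0r-(\lambda_2+\nu)r^2\}.
\]
Both expressions equal \(\lambda_2q^2r_0^2\) at \(r=qr_0\). The first
increases in \(r\), and the second decreases for \(r\geq qr_0\). By
\eqref{eq:growth} and \eqref{eq:chain},
\[
\lambda_2\|w^{k+1}-\bar x\|^2\leq F_{k+1}-F_*\leq\Phi(y^k)-F_*
\leq\lambda_2q^2r_0^2,
\]
which proves (iv).
\end{proof}

\begin{remark}
The proof uses only that \(\X\) is convex and compact with diameter at
most \(D\), that \(G-\lambda_2\|\cdot\|^2\) is convex, and that \(H\) is
the support function of a polytope. Part (iv) needs, in addition, that
\(\X\) and \(G-\lambda_2\|\cdot\|^2\) are polyhedral. Part (i) holds for
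any acceleration scheme that produces \(w^{k+1}\in\X\) with
\(\Phi(w^{k+1})\leq\Phi(y^k)\).
\end{remark}

Without the diversification term, the standard model is piecewise linear.
This is the type of objective for which \cite{TVZ} gives a linear rate.
Here Algorithm~\ref{alg} is finite, despite its proximal term.

\begin{proposition}\label{prop:finite}
If \(\lambda_2=0\) and \(f_0\) is polyhedral, then Algorithm~\ref{alg}
returns a critical point after finitely many iterations.
\end{proposition}

\begin{proof}
Suppose that the run is infinite. By \eqref{eq:chain}, \(F_k\) decreases
strictly and \(d^k\to0\). The pair
\((\partial H(w^k),\partial(G+\delta_\X)(y^k))\) takes some value
\((E,E')\) on an infinite set \(I\) of indices. By \eqref{eq:opt}, a
cluster point \(\bar s\) of \(\{s^k\}_{k\in I}\) belongs to \(E\cap E'\).
Take \(k,l\in I\) with \(l\geq k+2\). Since \(y^k\) minimizes
\(G-\langle\bar s,\cdot\rangle\) on \(\X\),
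\[
F_{k+1}\leq\Phi(y^k)\leq G(y^k)-\langle\bar s,y^k\rangle
\leq G(w^l)-\langle\bar s,w^l\rangle=F_l<F_{k+1},
\]
a contradiction.
\end{proof}

\section{Worst-Case Instances}
\label{sec5}

We now test Theorem~\ref{thm:main} on explicit instances with four assets.
We treat the linear factor first and the iteration count second.

\subsection{Setup}

Let \(h:=1/(8\bar\lambda)\), \(\mathbf 1:=(1,1,1,1)\),
\(\bar v:=(1,1,-1,-1)\), and
\[
v_0:=(1,-1,0,0),\qquad v_1:=(0,0,1,-1),\qquad v_{j+2}:=-v_j.
\]
On the affine hull of \(\X\) we use the coordinates \((a_t,b_t,r_t)\)
defined by
\[
x_t=\tfrac14\mathbf 1+h(a_tv_{t-1}+b_tv_t)+r_t\bar v .
\]
The four vectors in this formula are orthogonal, so
\begin{equation}\label{eq:norm}
\|x_t\|^2=\tfrac14+2h^2(a_t^2+b_t^2)+4r_t^2.
\end{equation}
Suppose that \(p\) and \(p'\) have all \(r_t=0\) and all
\(a_t,b_t\in[0,1]\). For \(0\leq\beta\leq\bar\lambda\), the point
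\(p'+\beta(p'-p)\) has \(|a_t|,|b_t|\leq2\bar\lambda\), and so lies in
\(\X\). In the runs below, the projection is therefore inactive, and each
line search tries the steps \(\max\{1,\eta^j\bar\lambda\}\),
\(j=0,1,\ldots\), in this order.

\subsection{Optimality of the Linear Factor}

\begin{proposition}\label{prop:sharp}
For every \(\lambda_2>0\) and all admissible
\(\theta,\nu,\sigma,\eta,\bar\lambda\), there are an instance of
\eqref{DCP} and an infinite run such that \(\|x^k-\bar x\|\geq hq^k\) for
all \(k\).
\end{proposition}

\begin{proof}
Take \(T=1\), \(\tau=1\) and a single scenario \(\xi=0\). Then \(H\) and
the penalty vanish. Choose \(\lambda'>0\) with
\(\nu/(\nu+2\lambda_2+2\lambda')=q^2\), and let
\[
f_0:=2h^2\lambda'b^2+W(a^2-b)_+ ,\qquad W>0.
\]
Let \(z^k\) have the coordinates \((a,b,r)=(q^k,q^{2k},0)\), and start at
\(x^0=z^0\). Without the last term of \(f_0\), the subproblem at
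\(w^k=z^k\) is solved by \(z^{k+1}\). That term is nonnegative and
vanishes at \(z^{k+1}\), so it does not change the solution.

Apart from \(z^{k+1}\) itself, the ensuing line-search and inertial trial
points are \(z^{k+1}+\beta(z^{k+1}-z^k)\), where \(\beta\) ranges over a
fixed finite set of positive numbers. At such a point,
\(a^2-b=\beta(1+\beta)(1-q)^2q^{2k}\), and so
\(\Phi-\lambda_2/4\geq W\beta(1-q)^2q^{2k}\). On the other hand,
\(\Phi(z^{k+1})-\lambda_2/4\leq2h^2(2\lambda_2+\lambda')q^{2k}\). For
large \(W\), all these trial points are rejected for every \(k\). Hence
\(x^k=w^k=z^k\) and \(\bar x=\mathbf 1/4\), and the claim follows.
\end{proof}

\subsection{Optimality of the Iteration Bound}

The lower bound is expressed through a scalar recursion. It describes
Algorithm~\ref{alg} on the function \(\lambda_2e^2\) when negative trial
points are rejected. Put \(\kappa(\lambda):=1-\lambda(1-q)\). Let
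\(\lambda^\circ\) be the first of the steps
\(\max\{1,\eta^j\bar\lambda\}\) for which
\begin{equation}\label{eq:accept}
\kappa(\lambda)\geq\max\Bigl\{0,\frac{\sigma-\lambda_2}{\sigma+\lambda_2}\Bigr\}.
\end{equation}
The step \(1\) qualifies because \(\sigma<\lambda_2+\nu\). Set
\(\kappa:=\kappa(\lambda^\circ)\in[0,q]\), \(e_{-1}=e_0:=1\), and
\[
\hat e_j:=
\begin{cases}
e_j+\theta(e_j-e_{j-1})&\text{if this number is nonnegative},\\
e_j&\text{otherwise},
\end{cases}
\qquad e_{j+1}:=\kappa\hat e_j.
\]
Then \(\hat e_0=1\), \(\hat e_j\leq e_j\) and
\(0\leq e_{j+1}\leq q\hat e_j\). We call the parameters \emph{regular} if
\(\hat e_j>0\) for all \(j\). In that case we define
\(\omega:=\inf_{j\geq0}\hat e_{j+1}/\hat e_j\).

\begin{lemma}\label{lem:regular}
For regular parameters, \(0<\omega\leq q\). If
\(\eta^j\bar\lambda(1-q)\neq1\) for all \(j\geq0\), then the parameters
are regular for all but countably many \(\theta\).
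\end{lemma}

\begin{proof}
Under either hypothesis, \(\kappa>0\). If \(\theta=0\), then
\(\hat e_j=\kappa^j\), so let \(\theta>0\). As long as the terms are
positive, the ratios \(\varrho_j:=e_j/e_{j-1}\) satisfy
\(\varrho_1=\kappa\) and
\begin{equation}\label{eq:ratio}
\varrho_{j+1}=
\begin{cases}
\kappa(1+\theta-\theta/\varrho_j)&\text{if }\varrho_j\geq\theta/(1+\theta),\\
\kappa&\text{otherwise}.
\end{cases}
\end{equation}
If the second case ever occurs, the ratios are periodic and positive. If
it never occurs and the parameters are regular, all ratios are at least
\(\theta/(1+\theta)\). Since
\(\hat e_{j+1}/\hat e_j=\varrho_{j+2}\leq q\), the first claim follows.

By the same periodicity, the first zero \(\hat e_j\), if there is one, is
reached through the first case only. Then \(\theta\) is a root of a
polynomial that depends only on \(j\) and \(\kappa\) and has the value
\(\kappa^j\neq0\) at \(0\). This leaves countably many \(\theta\).
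\end{proof}

\begin{theorem}\label{thm:lower}
Fix \(\lambda_2,\rho>0\), \(\gamma\in(0,1/7)\) and admissible
\(\theta,\nu,\sigma,\eta,\bar\lambda\), and put
\(\varepsilon_0:=(1-q)/(8\bar\lambda)\). Let \(T,m\geq1\) with
\(\hat e_{m-1}>0\). Then there is an instance of the standard model, with
\(n=4\), \(\alpha=6/7\), \(\tau=0\) and seven equiprobable scenarios per
period, on which a run of Algorithm~\ref{alg} has \(N\leq2^T\), satisfies
all VaR constraints at each iterate, and has
\[
\|d^k\|\geq\varepsilon_0\,\hat e_{m-1},\qquad 0\leq k<m2^T.
\]
In particular, let \(0<\varepsilon<\varepsilon_0\). For all parameters,
the residual can exceed \(\varepsilon\) in each of the first \(2^T\)
iterations. For regular parameters, it can do so in each of the first
\[
2^T\left\lceil\frac{\log(\varepsilon_0/\varepsilon)}{\log(1/\omega)}\right\rceil
\]
iterations.
\end{theorem}

\begin{proof}
We build a polygonal path with \(2^T\) segments and make the algorithm
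spend \(m\) iterations on each of them.

\medskip\noindent\emph{Step 1: the path.}
Let \(\Lambda(u):=\min\{2u,2-2u\}\). For \(u\in[0,1]\), put \(u_0:=u\) and
\(u_j:=\Lambda(u_{j-1})\), and let \(x(u)\) have the coordinates
\((a_t,b_t,r_t)=(u_{t-1},u_t,0)\). Prescribe, for each of
\(u_0,\ldots,u_{j-1}\), one of the halves \([0,\frac12]\) and
\([\frac12,1]\). By induction on \(j\), the set of corresponding \(u\) is
a dyadic interval of length \(2^{-j}\), and \(u_j\) maps it affinely onto
\([0,1]\). Hence the sets
\[
\Gamma_i:=\{x(u):i\leq2^Tu\leq i+1\},\qquad 0\leq i<2^T,
\]
are consecutive segments of a path \(\Gamma\). Each has the squared length
\[
A:=2h^2\sum_{t=1}^T\bigl(4^{t-1-T}+4^{t-T}\bigr)\geq h^2 .
\]
Let \(\varphi_t^0:=2a_t-b_t\) and \(\varphi_t^1:=2-2a_t-b_t\), so that
\(\min\{\varphi_t^0,\varphi_t^1\}=\Lambda(a_t)-b_t\). On a given
\(\Gamma_i\), one of these two functions vanishes identically and the
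other is nonnegative. We call them \(\varphi_t\) and \(\varphi_t'\),
respectively. Define
\begin{align*}
U&:=(-a_1)_++(-b_1)_++\sum_{t<T}|a_{t+1}-b_t|,\\
V&:=U+\sum_t|\min\{\varphi_t^0,\varphi_t^1\}|,\qquad
V_i:=U+\sum_t\bigl(|\varphi_t|+(-\varphi_t')_+\bigr).
\end{align*}
If \(V_i=0\), then \(b_t=\Lambda(a_t)\) with \(a_t\) on the prescribed
side of \(\frac12\). Moreover \(a_{t+1}=b_t\), and \(a_1\in[0,1]\) because
\(a_1,b_1\geq0\). So, within the affine space \(\{r=0\}\), the zero set of
\(V_i\) is exactly \(\Gamma_i\). On the line through \(\Gamma_i\), all
\(\varphi_t\) vanish, and thus \(V=V_i\). Therefore
\begin{equation}\label{eq:off}
V>0\quad\text{on }(\operatorname{aff}\Gamma_i)\setminus\Gamma_i .
\end{equation}

\medskip\noindent\emph{Step 2: a quadratic with the same shape on every
segment.}
The function \(\chi(u):=u-u^2\) satisfies
\(4\chi(u)=\Lambda(u)+\chi(\Lambda(u))\). Iterating, we see that
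\(u_j^2+4^{j-T}\chi(u_T)\) is a linear function of \(u_j,\ldots,u_T\). By
\eqref{eq:norm}, there is an affine function \(\ell_1\) of the coordinates
\(a_t,b_t\) such that
\[
\|x(u)\|^2=\ell_1(x(u))-A\chi(u_T),\qquad u\in[0,1].
\]
Put \(\delta:=q\hat e_{m-1}\in(0,1)\) and \(\zeta_*:=1/(1-\delta)\), and
define
\[
Q(x):=\lambda_2\bigl(\|x\|^2-\ell_1(x)-A(2\zeta_*-1)2^Ta_1\bigr).
\]
On \(\Gamma_i\), write \(2^Tu=i+\zeta\). Then \(u_T\) is \(\zeta\) or
\(1-\zeta\), so \(\chi(u_T)=\zeta-\zeta^2\) in both cases. We use
\(e:=1-\zeta/\zeta_*\) as the coordinate on the line through \(\Gamma_i\).
It falls from \(1\) to \(\delta\) along the segment. For
\(x,x'\in\Gamma_i\) with coordinates \(e,e'\),
\begin{equation}\label{eq:scalar}
Q(x)=A\zeta_*^2\,\lambda_2e^2+\text{const}_i,\qquad
\|x-x'\|^2=A\zeta_*^2\,(e-e')^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the instance.}
Let \(W>0\), to be fixed below. Nothing defined so far depends on \(W\).
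Take \(w_{\rm prev}=\mathbf 1/4\), \(\lambda_1=1\), and all cost
coefficients equal to \(W/(2h)\). We have
\(\|z\|_1\geq|\langle z,v_0\rangle|+|\langle z,v_1\rangle|\), with
equality on the span of \(v_0\) and \(v_1\). Also,
\[
x_{t+1}-x_t=h(a_{t+1}-b_t)v_t-h(a_t+b_{t+1})v_{t-1}+(r_{t+1}-r_t)\bar v .
\]
Hence the total transaction cost is at least \(W(U+\ell_2)\), where
\[
\ell_2:=a_1+b_1+\sum_{t<T}(a_t+b_{t+1}),
\]
and equality holds on \(\Gamma\).

Every affine function on \(X\) is the restriction of a linear one, and so
is the loss of some scenario. In period \(t\), let the first six losses be
\(W/\rho\) times
\[
\varphi_t^0,\quad\varphi_t^1,\quad-\varphi_t^0,\quad-\varphi_t^0,\quad
-\varphi_t^1,\quad-\varphi_t^1 .
\]
The function \(Q-\lambda_2\|\cdot\|^2-W\ell_2\) is affine, hence separable
over the periods. We can therefore choose the seventh losses so that
\(\sum_t\mathbb E\,L^t(x_t)\) equals this function on \(\X\) up to a
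constant. After subtracting constants, the seventh losses are negative on
\(X\).

At level \(6/7\), VaR is the second largest loss and CVaR is the largest.
Thus, on \(X\),
\[
\VaR_\alpha=\tfrac W\rho\,|\min\{\varphi_t^0,\varphi_t^1\}|,\qquad
\CVaR_\alpha=\tfrac W\rho\max\{|\varphi_t^0|,|\varphi_t^1|\}.
\]
In particular, all points of \(\Gamma\) satisfy the VaR constraints.
Dropping an additive constant from \(\Phi\) and \(G\), we obtain
\begin{equation}\label{eq:PhiQ}
\Phi\geq Q+WV\ \text{ on }\X,\qquad\Phi=Q\ \text{ on }\Gamma .
\end{equation}

\medskip\noindent\emph{Step 4: the subproblems.}
Let \(s_{(i)}\in\mathcal B\) correspond to placing all the mass in
\eqref{eq:cvar} on the scenario \(\varphi_t'\), in each period. Then
\(\langle s_{(i)},x\rangle=WB_\gamma\sum_t\varphi_t'\) on \(\X\), and
\(s_{(i)}\in\partial H(x)\) for all \(x\in\Gamma_i\). For all real
\(\varphi\) and \(\varphi'\),
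\[
|\min\{\varphi,\varphi'\}|+\bigl(\max\{|\varphi|,|\varphi'|\}-\varphi'\bigr)
\geq|\varphi|+|\varphi'|-\varphi'\geq|\varphi|+(-\varphi')_+ .
\]
The term in parentheses is nonnegative, and \(B_\gamma=1/(7\gamma)>1\).
Together with \eqref{eq:PhiQ}, this gives
\begin{equation}\label{eq:major}
G-\langle s_{(i)},\cdot\rangle=\Phi+\bigl(H-\langle s_{(i)},\cdot\rangle\bigr)
\geq Q+WV_i\quad\text{on }\X,
\end{equation}
with equality on \(\Gamma_i\).

Let \(w\in\Gamma_i\) and \(J:=Q+\frac\nu2\|\cdot-w\|^2\). For \(x\in\X\),
let \(x^\circ\) be obtained by setting all \(r_t\) to zero. Then
\(J(x)\geq J(x^\circ)\) and \(V_i(x)=V_i(x^\circ)\). Hoffman's bound gives
\(\operatorname{dist}(x^\circ,\Gamma_i)\leq C_0V_i(x^\circ)\). The
function \(J\) has a Lipschitz constant \(C_1\) on a ball containing all
the points \(x^\circ\). Both constants can be chosen independently of
\(i\), \(w\) and \(W\). For \(W\geq C_0C_1\), it follows that
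\[
J(x)+WV_i(x)\geq\min_{\Gamma_i}J,\qquad x\in\X .
\]
By \eqref{eq:major}, the subproblem with data \((w,s_{(i)})\) is solved by
the minimizer \(y\) of \(J\) on \(\Gamma_i\). By \eqref{eq:scalar},
\begin{equation}\label{eq:y}
e(y)=\max\{\delta,\ q\,e(w)\}.
\end{equation}

\medskip\noindent\emph{Step 5: the run.}
Start at \(x(0)\). At a point of \(\Gamma\), select \(s_{(i)}\) for the
largest \(i\) such that \(\Gamma_i\) contains the point. Assume for the
moment that every trial point generated on
\((\operatorname{aff}\Gamma_i)\setminus\Gamma_i\) is rejected. We show by
induction that, for \(k=im+j\) with \(0\leq i<2^T\) and \(0\leq j<m\), the
points \(x^k\) and \(w^k\) lie on \(\Gamma_i\) and have the coordinates
\(e_j\) and \(\hat e_j\). This is clear for \(k=0\).

Suppose that it holds at \(k\). Since \(\hat e_j\geq\hat e_{m-1}>\delta\),
the rule selects \(s_{(i)}\), and \eqref{eq:y} gives
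\(e(y^k)=q\hat e_j\). The trial step \(\lambda\) has the coordinate
\(\kappa(\lambda)\hat e_j\).

Let \(j<m-1\). A trial point on \(\Gamma_i\) has
\(0<\kappa(\lambda)\leq q\), so its value is at most \(\Phi(y^k)\). By
\eqref{eq:scalar}, it is accepted exactly when
\[
\lambda_2\kappa(\lambda)^2\leq\lambda_2-\sigma(1-\kappa(\lambda))^2,
\]
which is equivalent to \eqref{eq:accept}. All steps before
\(\lambda^\circ\) are thus rejected. The step \(\lambda^\circ\) gives the
coordinate \(e_{j+1}>\delta\) and is accepted. The next inertial trial
point has the coordinate \(e_{j+1}+\theta(e_{j+1}-e_j)\). If this number
is negative, the point is off the segment and is rejected. Otherwise it
equals \(\hat e_{j+1}\in(\delta,e_{j+1}]\), and the point is accepted.

Let \(j=m-1\). Then \(y^k\) is the final endpoint of \(\Gamma_i\). Every
further extrapolation leaves the segment, so \(w^{k+1}=x^{k+1}=y^k\). If
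\(i+1<2^T\), this is the point of \(\Gamma_{i+1}\) with coordinate \(1\),
which completes the induction. Otherwise \eqref{eq:y} gives
\(d^{k+1}=0\), and the run stops.

The run just described has finitely many off-segment trial points, and
they do not depend on \(W\). By \eqref{eq:off} and \eqref{eq:PhiQ}, for
large \(W\) their values exceed \(\max_\Gamma Q=\max_\Gamma\Phi\). They
are then indeed rejected, so this is a run of Algorithm~\ref{alg}. It uses
only the \(2^T\) vectors \(s_{(i)}\), and for \(k=im+j<m2^T\),
\[
\|d^k\|=\sqrt A\,\zeta_*(1-q)\hat e_j\geq\varepsilon_0\hat e_{m-1}.
\]
The last two assertions follow by taking \(m=1\) and
\(m=\lceil\log(\varepsilon_0/\varepsilon)/\log(1/\omega)\rceil\),
respectively, since \(\hat e_{m-1}\geq\omega^{m-1}\).
\end{proof}

\begin{remark}
Fix \(T\), take \(N=2^T\), and let \(\varepsilon\to0\). The ratio of the
bound in Theorem~\ref{thm:main}(i) to the bound in
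Theorem~\ref{thm:lower} tends to \(\log(1/\omega)/\log(1/q)\). Suppose
that \(1/(1-q)<\bar\lambda\leq1/\eta\), and that \(\theta=0\) or
\(\theta>q/(1-q)\). Then \(\kappa=\omega=q\), so \emph{the leading
constant in Theorem~\ref{thm:main}(i) is exact}.

The experiments in \cite{Nguyen} use \(\lambda_2=\nu=0.002\),
\(\sigma=0.0005\), \(\eta=0.5\), \(\bar\lambda=1.05\) and
\(\theta=0.01\). Here \(q=1/3\) and \(\kappa=0.3\). Induction in
\eqref{eq:ratio} gives \(\omega\geq0.29\), so the limiting ratio is below
\(1.13\).
\end{remark}

\begin{remark}
The run in Theorem~\ref{thm:lower} has length at least \(2^Th\), so the
factor \(N\) in Theorem~\ref{thm:main}(ii) is necessary as well. If the
subgradient \(s_{(0)}\) is kept at the end of \(\Gamma_0\), then the
algorithm stops there by \eqref{eq:y}, although \(\Phi\) decreases along
\(\Gamma_1\). Hence ``critical point'' cannot be replaced by ``local
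minimizer'' in Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}
\label{sec6}

The projected inertial BDCA converges on every finite-scenario instance,
with or without ties, and its linear factor is at most
\(\nu/(\nu+2\lambda_2)\). It reaches a residual \(\varepsilon\) within
\(O(N\log(\sqrt{2T}/\varepsilon))\) iterations as \(\varepsilon\to0\), with
a constant independent of the returns, the costs and the penalty. The
order \(N\log(1/\varepsilon)\) is attained in the standard model, where
\(N\) can be exponential in the horizon even for four assets.

The instances that attain this order depend on \(\varepsilon\), have large
coefficients and use a specific tie-breaking rule, so they need not
reflect behavior on market data. The example that attains the factor \(q\)
for all parameters uses a nonpolyhedral cost. We have not determined the
exact local rate in the standard model as a function of the inertial and
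line-search parameters.

\begin{thebibliography}{99}

\bibitem{AKT} H.~Abbaszadehpeivasti, E.~de Klerk and A.~Taylor, On the
convergence rate of the boosted difference-of-convex algorithm (DCA),
arXiv:2510.16569.

\bibitem{AKZ} H.~Abbaszadehpeivasti, E.~de Klerk and M.~Zamani, On the
rate of convergence of the difference-of-convex algorithm (DCA),
\emph{J. Optim. Theory Appl.} 202 (2024), 475--496.

\bibitem{AL} J.~H.~Alcantara and C.-p.~Lee, Global convergence and
acceleration of projection methods for feasibility problems involving
union convex sets, arXiv:2202.10052.

\bibitem{AFV} F.~J.~Arag\'on Artacho, R.~M.~T.~Fleming and P.~T.~Vuong,
Accelerating the DC algorithm for smooth functions, \emph{Math. Program.}
169 (2018), 95--118.

\bibitem{AV} F.~J.~Arag\'on Artacho and P.~T.~Vuong, The boosted
difference of convex functions algorithm for nonsmooth functions,
\emph{SIAM J. Optim.} 30 (2020), 980--1006.

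\bibitem{DT} H.~Dong and M.~Tao, On the linear convergence to
weak/standard d-stationary points of DCA-based algorithms for structured
nonsmooth DC programming, \emph{J. Optim. Theory Appl.} 189 (2021),
190--220.

\bibitem{GT} S.~Gratton and Ph.~L.~Toint, Iteration complexity of the
difference-of-convex algorithm for unconstrained optimization: a simple
proof, arXiv:2601.15970.

\bibitem{GO} M.~G\"urb\"uzbalaban and M.~L.~Overton, On Nesterov's
nonsmooth Chebyshev--Rosenbrock functions, \emph{Nonlinear Anal.} 75
(2012), 1282--1289.

\bibitem{Hoffman} A.~J.~Hoffman, On approximate solutions of systems of
linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952),
263--265.

\bibitem{LPT} T.~Liu, T.~K.~Pong and A.~Takeda, A refined convergence
analysis of pDCA\(_e\) with applications to simultaneous sparse recovery
and outlier detection, \emph{Comput. Optim. Appl.} 73 (2019), 69--100.

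\bibitem{Nguyen} Nguyen Thi Thu Van, Multi-period Value-at-Risk
constrained portfolio optimization via DC programming, arXiv:2608.13748.

\bibitem{PL} T.~Pham Dinh and H.~A.~Le Thi, Convex analysis approach to
d.c.\ programming: theory, algorithms and applications, \emph{Acta Math.
Vietnam.} 22 (1997), 289--355.

\bibitem{Rock} R.~T.~Rockafellar, Monotone operators and the proximal
point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{RU} R.~T.~Rockafellar and S.~Uryasev, Conditional value-at-risk
for general loss distributions, \emph{J. Bank. Finance} 26 (2002),
1443--1471.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational
Analysis}, Springer, 1998.

\bibitem{TL} M.~Tao and J.-N.~Li, Error bound and isocost imply linear
convergence of DCA-based algorithms to D-stationarity, \emph{J. Optim.
Theory Appl.} 197 (2023), 205--232.

\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur, Exact
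worst-case convergence rates of the proximal gradient method for composite
convex minimization, \emph{J. Optim. Theory Appl.} 178 (2018), 455--476.

\bibitem{TVZ} M.-L.~Thormann, P.~T.~Vuong and A.~Zemkoho, The boosted
difference of convex functions algorithm for Value-at-Risk constrained
portfolio optimization, arXiv:2402.09194.

\bibitem{WHP} D.~Wozabal, R.~Hochreiter and G.~Ch.~Pflug, A difference of
convex formulation of value-at-risk constrained optimization,
\emph{Optimization} 59 (2010), 377--400.

\bibitem{Yar} D.~Yarotsky, Error bounds for approximations with deep ReLU
networks, \emph{Neural Networks} 94 (2017), 103--114.

\end{thebibliography}

\end{document}
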